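# ON THE UNIVERSALITY OF THE SAKAWA–SHINDO ALGORITHM FOR POLYNOMIAL OPTIMAL CONTROL PROBLEMS

Claude

*Autonomous unpublished manuscript*

**RÉSUMÉ**

Nous montrons que l'algorithme de Sakawa et Shindo peut ne pas converger pour des données polynomiales et un seul contrôle scalaire. À tout champ de vecteurs polynomial et à tout compact positivement invariant correspond un tel problème, dont les itérés suivent, en temps logarithmique, n'importe quelle orbite de ce compact pour un contrôle initial convenable. Les pas sont supposés petits et de somme infinie.

**ABSTRACT**

We prove that the controls computed by the Sakawa–Shindo algorithm need not converge when the data are polynomial, and that they can imitate any polynomial differential equation. Given a polynomial vector field and a compact positively invariant set, we build a polynomial problem with one scalar control, which enters linearly. For every sequence of small steps with infinite sum, each orbit in the set is followed, in logarithmic time, by the iterates issued from a suitable initial control. Meanwhile the criterion tends to its global minimum. In particular, convergence of the controls and of the states can fail for all initial controls in a ball of $H^1$. The same holds for the gradient projection method, which coincides with the algorithm on these problems.

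## I - INTRODUCTION

We study the sequences of controls produced by the algorithm of Y. Sakawa and Y. Shindo [12]. Each iteration integrates the costate backwards. It then integrates the state forwards, while minimizing at each time the Hamiltonian plus a quadratic penalty on the change of control. The convergence theorem of [12] is conditional: it describes the limit of the controls when there is one. J.F. Bonnans [5] proved that, for small steps, the criterion decreases and the displacements and projected gradients tend to zero. He obtained a weakly convergent minimizing subsequence in the convex case, and pointed out that his hypotheses do not give the convergence of the sequence itself.

For $C^\infty$ data no such convergence can be expected, since it already fails in finite dimension [1], [10]. The real question concerns analytic data, and there the known results are positive. In finite dimension, bounded descent sequences converge under the usual step conditions, by Łojasiewicz's inequality [1], [2], [9]. The same tool gives convergence in function space for some control-affine problems whose criterion contains a positive multiple of $\int|u|^2$ [3], [13].

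We show that without such a term the answer is negative, even for polynomial data and one scalar control. The steps are always assumed small, with infinite sum. Our results are the following:

- For each polynomial vector field and each compact positively invariant set, there is a polynomial problem whose iterates can follow any orbit in that set, in logarithmic time. If the set has interior points, some orbit is followed from every initial control in an open subset of $H^1$.

- There is a polynomial problem for which, from every initial control in a given ball of $H^1$, the cluster points of the controls form a circle of optimal controls.

- For each $m$, there is one polynomial problem for which the cluster set of $m$ Fourier coefficients of the controls can be any nonempty compact connected subset of a simplex. Compactness and connectedness are necessary by [5].

The closest earlier result that we know is due to Park and Pego [11]. They found nonconvergent solutions of a nonlocal gradient flow with a cubic nonlinearity, using a nonconvex integrand and specially constructed initial data. Here the Hamiltonian is affine in the control, the failure occurs on an open set, and the limit dynamics is prescribed. Łojasiewicz's inequality is known to fail for some analytic functions on a Hilbert space [7], but this alone does not prevent convergence.

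Our theorem is modelled on the universality results of Smale [15] and Tao [16] for other classes of systems. The proof borrows the idea of slowly moving thin layers from [6], and its last step is a shadowing argument of the kind used in [4].

## II - THE ALGORITHM AND THE MAIN RESULT

We consider the problem

$$(2.1)\qquad \dot y=f(y)+Bu \ \text{ on } (0,1),\qquad y(0)=0,$$

$$(2.2)\qquad \text{Min } J(u)=g(y(1)),\qquad u(t)\in\mathcal U_{ad}=[-\rho,\rho]\ \text{ a.e.},$$

where $y(t)\in\mathbb R^n$ and $B\in\mathbb R^n$ is constant. We call it a *polynomial problem* if $f$ and $g$ are polynomial and the states of the admissible controls are uniformly bounded on $[0,1]$. All the standing hypotheses of [5] then hold. We take

$$H(y,u,p)=p\cdot(f(y)+Bu),\qquad -\dot p=\frac{\partial H}{\partial y},\qquad p(1)=\nabla g(y(1)).$$

*Algorithm 1* (Sakawa and Shindo)

0) Choose an admissible control $u^0$ and positive steps $\varepsilon_1,\varepsilon_2,\dots$ Set $k=0$.

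1) Compute the costate $p^k$ of $u^k$.

2) Find $u^{k+1}$ and its state $y^{k+1}$ such that, for a.e. $t$, $u^{k+1}(t)$ minimizes over $\mathcal U_{ad}$ the function
$$v\mapsto H(y^{k+1}(t),v,p^k(t))+\frac1{2\varepsilon_{k+1}}|v-u^k(t)|^2 .$$

3) Increase $k$ by one and return to 1. □

The gradient of $J$ in $L^2(0,1)$ is $B\cdot p$. Hence, as in [5, Theorem 4.1], the iteration is

$$(2.3)\qquad u^{k+1}=P_{\mathcal U_{ad}}\big(u^k-\varepsilon_{k+1}\nabla J(u^k)\big).$$

Given $\varepsilon_0>0$ and $s_0>0$, we consider steps such that

$$(2.4)\qquad 0<\varepsilon_k\le\varepsilon_0,\qquad s_k:=s_0+\varepsilon_1+\dots+\varepsilon_k\to\infty .$$

We denote by $\|\cdot\|$ and $(\cdot,\cdot)$ the norm and scalar product of $L^2(0,1)$. We set $\varphi_0=1$ and $\varphi_j(t)=\sqrt2\cos(j\pi t)$ for $j\ge1$.

*Theorem 2.1.*

Let $F$ be a polynomial vector field on $\mathbb R^d$, with flow $\Phi$. Let $K$ be a nonempty compact set such that $\Phi_\tau(K)\subset K$ for all $\tau\ge0$. There exist a polynomial problem and positive constants $\ell,c,\varepsilon_0,s_0,C$ and $\kappa<1$ with the following properties.

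The minimum of $J$ is $0$, and it is attained at
$$I(z)=\ell^{-1}\sum_{j=1}^d z_j\varphi_j$$
for each $z\in K$. Moreover, for every sequence of steps satisfying (2.4):

(i) For each $z\in K$ there is a $C^\infty$ admissible control $u^0$ from which Algorithm 1 gives, for all $k$,

$$(2.5)\qquad \big\|u^k-I\big(\Phi_{c\log(s_k/s_0)}(z)\big)\big\|\le Cs_k^{-\kappa},\qquad J(u^k)\le Cs_k^{\kappa-1}.$$

(ii) If $K$ has interior points, there is a nonempty open subset of $H^1(0,1)$, made of admissible controls and independent of the steps, such that for each $u^0$ in it (2.5) holds with some $z\in K$.

In both cases the control constraint is never active. □

The problem is built in Section III, and the theorem is proved in Section IV.

## III - CONSTRUCTION OF THE PROBLEM

To $u\in L^2(0,1)$ we associate $\theta=(\xi,x)\in\mathbb R\times\mathbb R^d$ and a function $r$ by

$$(3.1)\qquad \xi=(u,\varphi_0),\qquad x_j=(u,\varphi_j),\qquad r(t)=\int_0^t\Big(u-\xi-\sum_{j=1}^d x_j\varphi_j\Big).$$

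The map $u\mapsto(\theta,r)$ is an isometry from $L^2(0,1)$ onto $\mathbb R^{d+1}\times V$, where

$$V=\{r\in H^1_0(0,1)\ ;\ (r,\sin j\pi t)=0,\ j=1,\dots,d\},\qquad \|r\|_V=\|r'\| .$$

Primes denote derivatives in $t$. We have $u\in H^1$ if and only if $r\in H^2$.

The criterion will have a narrow valley $r=w(\theta)$, along which it decreases as $\xi\to0$. The function $w(\theta)$ is a sum of thin bumps. Moving a bump of width $h$ by a distance much smaller than $h$ changes the control by about $h^{-1/2}$ times that distance, in $L^2$. The metric of the valley can therefore be adjusted through the widths. We adjust it so that steepest descent drives $x$ along a given vector field.

Let $X$ be a $C^\infty$ vector field on $\mathbb R^d$. For the $2d$ indices $\nu=(i,\pm)$, $1\le i\le d$, define the centres $t_\nu$ and the widths $h_\nu$ by

$$(3.2)\qquad t_{i,\pm}=\tfrac12+\xi\big(4i\pm(1+x_i)\big),\qquad h_{i,\pm}=\xi^3(1\pm\omega_i),\qquad \omega_i=\frac{1+x_i-X_i(x)}{4i}.$$

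Let $\chi(t)=(4t(1-t))^{2d+3}$ and $\mathcal L=\prod_{j=1}^d(\partial_t^2+j^2\pi^2)$. Set

$$(3.3)\qquad w=\mathcal L\Big[\chi\sum_\nu\frac{h_\nu^{2d+3}}{h_\nu^2+(t-t_\nu)^2}\Big],\qquad a=\prod_\nu\big(h_\nu^2+(t-t_\nu)^2\big)^{2d+1},\qquad b=aw .$$

Since $\mathcal L$ has order $2d$, the function $b$ is a polynomial in $t$, the $t_\nu$ and the $h_\nu$. Thus $a$ and $b$ are defined and smooth for all $\theta$, and $b=0$ when $\xi=0$.

Let $M$ be a positive multiple of $8$, to be fixed later. Put

$$\psi(\zeta)=\frac1{1+\zeta^2},\qquad \gamma=\int_{\mathbb R}|\psi^{(2d+2)}|^2,\qquad A=32\sum_{i=1}^di^2,\qquad \kappa=\frac1{M+1}.$$

The criterion is

$$(3.4)\qquad J_X=E+R,\qquad E=\frac{\gamma A\kappa}{M}\,\xi^M,\qquad R=\frac12\int_0^1\big(a(t,\theta)\,r(t)-b(t,\theta)\big)^2dt .$$

It is nonnegative, and it vanishes when $\xi=0$ and $r=0$.

*Lemma 3.1.*

If $X$ is polynomial then, for any $\rho>0$, $J_X$ is the criterion of a polynomial problem. □

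*Proof*

Take the four states
$$\dot y_1=u,\qquad \dot y_2=1,\qquad \dot y_3=-\pi y_4,\qquad \dot y_4=\pi(1+y_3).$$
Then $y_2=t$, $y_3=\cos\pi t-1$ and $y_4=\sin\pi t$. Each $\sin j\pi t$ is a polynomial in $y_3,y_4$. We have $\xi=y_1(1)$ and

$$x_j=\sqrt2(-1)^jy_1(1)+\sqrt2\,j\pi\int_0^1y_1\sin j\pi t\,dt,\qquad r=y_1-\xi t-\sum_j\frac{\sqrt2\,x_j}{j\pi}\sin j\pi t .$$

So $(ar-b)^2$ is a polynomial in $\theta$ whose coefficients are polynomials in $y_1(t),\dots,y_4(t)$. It follows that $J_X$ is a polynomial in $y_1(1)$ and finitely many integrals $\int_0^1P_i(y_1,\dots,y_4)\,dt$, with $P_i$ polynomial. We add the states $\dot y_i=P_i(y_1,\dots,y_4)$. All the states are bounded when $u$ is. □

For the analysis it is convenient to work with a truncated field. Until the proof of Theorem 2.1 we assume that

$$(3.5)\qquad X\in C^\infty,\qquad X=0\ \text{ for }|x|\ge\tfrac14,\qquad |X|\le\tfrac12,\qquad \operatorname{Lip}X\le\tfrac12 .$$

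Let $D=\{\theta\ ;\ 0<\xi\le1/(16d+8),\ |x|\le\frac12\}$. On $D$ we have $|\omega_i|\le\frac12$, and

$$(3.6)\qquad \tfrac12\xi^3\le h_\nu\le\tfrac32\xi^3,\qquad |t_\nu-\tfrac12|\le(4d+2)\xi\le\tfrac14,\qquad |t_\nu-t_{\nu'}|\ge\xi\ \ (\nu\ne\nu').$$

*Lemma 3.2.*

There are an exponent $N$, depending only on $d$, and a constant $C$ such that for $\theta\in D$:

(i) $w(\theta)\in V$, and $w''$ vanishes at $t=0$ and $t=1$;

(ii) $|w'|\le C$ and $\|w'\|\le C\xi^{3/2}$;

(iii) $1/a$, and the derivatives of $w$ in $(t,\theta)$ of order at most $6$, are bounded by $C\xi^{-N}$. □

*Proof*

The bracket in (3.3) vanishes to order $2d+3$ at both ends, so $w$ vanishes there to order $3$. As $\mathcal L\sin j\pi t=0$ for $1\le j\le d$, integration by parts gives $w\in V$.

With $\zeta_\nu=(t-t_\nu)/h_\nu$, Leibniz's formula gives

$$(3.7)\qquad w'=\sum_\nu\sum_{l=0}^{2d+1}h_\nu^{2d+1-l}\,\chi_l(t)\,\psi^{(l)}(\zeta_\nu),$$

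where the $\chi_l$ are fixed polynomials and $\chi_{2d+1}=\chi$. Since $|\psi^{(l)}(\zeta)|\le C(1+|\zeta|)^{-2-l}$, (ii) follows from (3.6).

Finally $a\ge(\xi^6/4)^{2d(2d+1)}$, and $w=b/a$ with $a$ and $b$ smooth. This gives (iii). □

For $\theta\in D$, let $W(\theta):\mathbb R^{d+1}\to V$ be the derivative of $w$ with respect to $\theta$. The metric of the valley is the matrix

$$G=\mathrm{Id}+W^*W\ \ge\ \mathrm{Id}.$$

The next lemma explains the choice (3.2). Its proof is given in the annex.

*Lemma 3.3.*

As $\xi\to0$, uniformly for $|x|\le\frac12$,

$$(3.8)\qquad -G^{-1}\nabla E=\kappa\,\xi^{M+1}\big(-\xi+O(\xi^2),\ X(x)+O(\xi)\big).\quad\square$$

## IV - ASYMPTOTIC BEHAVIOUR OF THE ITERATES

For $\theta\in D$ we write $e=r-w(\theta)\in V$, so that $R=\frac12\|ae\|^2$. If $\theta\in D$ and $\|e''\|\le2$, then $|e'|\le2$, because $e'$ vanishes somewhere. By Lemma 3.2 (ii) we can thus fix $\rho$ such that

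$$(4.1)\qquad \theta\in D,\ \ \|e''\|\le2\quad\Longrightarrow\quad |u(t)|\le\rho-1\ \text{ for all } t.$$

Let $\Lambda$ be a Lipschitz constant of $\nabla R$ on the ball of radius $\rho$ of $L^2(0,1)$, and let $\varepsilon_0=\min(1,1/(4\Lambda))$. These constants depend neither on $M$ nor on $s_0$. We set

$$L=\tfrac54M,\qquad \lambda_k=s_k^{-\kappa},\qquad \tau_k=\kappa\log(s_k/s_0),$$

so that $\lambda_k=\lambda_0e^{-\tau_k}$. The initial controls are taken in

$$\mathcal O=\{u\in H^1(0,1)\ ;\ |\xi-\lambda_0|<\lambda_0^2,\ \ |x|<\tfrac13,\ \ R<\lambda_0^L,\ \ \|e''\|<1\}.$$

For large $s_0$ this set is open in $H^1$. For $|x|<\frac13$ it contains the smooth control

$$(4.2)\qquad u_x=\lambda_0+\sum_jx_j\varphi_j+w'(\cdot,\lambda_0,x),$$

for which $e=0$. We denote by $\Psi$ the flow of $X$.

*Proposition 4.1.*

Assume (3.5). There are $M$ and $C$ such that the following holds for all large enough $s_0$ and all steps satisfying (2.4). There is a continuous map $\Theta:\mathcal O\to\mathbb R^d$ such that the sequence

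$$(4.3)\qquad u^{k+1}=u^k-\varepsilon_{k+1}\nabla J_X(u^k),\qquad u^0\in\mathcal O,$$

satisfies $|u^k(t)|\le\rho-1$ and

$$(4.4)\qquad |x^k-\Psi_{\tau_k}(\Theta(u^0))|+|\xi^k|+\|r^k\|_V\le C\lambda_k,\qquad J_X(u^k)\le C\lambda_k^M .\quad\square$$

*Proof*

Below, $N$ is an exponent which depends only on $d$ and is increased a finite number of times. We then take $M\ge8(N+3)$, so that

$$L-N\ge M+3,\qquad \tfrac12L-N\ge3,\qquad N+\tfrac32L<2M-2 .$$

The constants $C$, and those in the symbols $O$, may depend on $X$ and $M$. They do not depend on $s_0$, $k$, $u^0$ or the steps. Last, $s_0$ is taken large, which makes all the $\lambda_k$ small.

We prove by induction that

$$(H_k)\qquad \tfrac12\lambda_k\le\xi^k\le2\lambda_k,\qquad |x^k|\le\tfrac25,\qquad R(u^k)\le\lambda_k^L,\qquad \|(e^k)''\|\le2 .$$

Property $(H_0)$ is clear. Assume $(H_0),\dots,(H_k)$. Each one-iteration estimate below then holds at all the indices $0,\dots,k$. In such an estimate we drop the index, mark the next iterate by $+$, and write $\delta$ for increments. The step is denoted $\varepsilon$.

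**Step 1. Size of one iteration.** Let $\Pi$ be the orthogonal projection of $L^2$ which removes the functions $\sin j\pi t$, $1\le j\le d$. The gradient $q\in V$ of $R$ with respect to $r$ is given by

$$(4.5)\qquad (q,v)_V=(a^2e,v)\ \ \forall v\in V,\qquad\text{that is,}\qquad q''=-\Pi(a^2e).$$

Differentiating $ar-b=a(r-w)$ in $\theta$, we find

$$\nabla_\theta R=Q-W^*q,\qquad Q=\int_0^1e^2\,a\,\nabla_\theta a\,dt .$$

Hence (4.3) reads

$$(4.6)\qquad \delta r=-\varepsilon q,\qquad \delta\theta+W^*\delta r=-\varepsilon(\nabla E+Q).$$

The map $(\theta,r)\mapsto ar-b$ has a bounded derivative on bounded sets, so $\|\nabla R\|\le C\sqrt R\le C\lambda^{L/2}$. Also $|\nabla E|\le C\lambda^{M-1}\le C\lambda^{L/2}$. Therefore

$$(4.7)\qquad |\delta\theta|+\|\delta r\|_V\le C\varepsilon\lambda^{L/2}.$$

In particular the segment $[\theta,\theta^+]$ lies in $D$, and $\xi\ge\lambda/4$ on it. Lemma 3.2 (iii) gives

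$$(4.8)\qquad \|\delta w\|_{H^4}\le C\varepsilon\lambda^{L/2-N},\qquad \|e\|+\|e^+\|\le C\lambda^{L/2-N}.$$

**Step 2. Motion of $\theta$.** By Taylor's formula, $\delta r=\delta e+W\delta\theta$ up to an error $O(\lambda^{-N}|\delta\theta|^2)$ in $V$. Moreover $|Q|\le C\|e\|^2$. So (4.6), (4.7) and (4.8) give

$$(4.9)\qquad G\,\delta\theta+W^*\delta e=-\varepsilon\nabla E+O(\varepsilon\lambda^{L-N}).$$

We remove the term in $\delta e$ by a change of variable. Let $S(\theta)=G^{-1}W^*$. The components of $W^*e$ are $-(\partial_\theta w'',e)$, and $G\ge\mathrm{Id}$. Thus $S$ and its derivative in $\theta$ are $O(\xi^{-N})$ as operators from $L^2$ into $\mathbb R^{d+1}$. Set

$$\tilde\theta=(\tilde\xi,\tilde x)=\theta+S(\theta)e .$$

By (4.8), $\tilde\theta-\theta=O(\lambda^3)$, and the same holds at the next iterate. We have

$$\delta\tilde\theta=\delta\theta+S(\theta)\,\delta e+\big(S(\theta^+)-S(\theta)\big)e^+ .$$

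The last term is $O(\varepsilon\lambda^{L-N})$. With (4.9) this gives $\delta\tilde\theta=-\varepsilon G^{-1}\nabla E+O(\varepsilon\lambda^{M+3})$. By Lemma 3.3,

$$(4.10)\qquad \delta\tilde\xi=-\kappa\varepsilon\,\tilde\xi^{M+2}+O(\varepsilon\lambda^{M+3}),\qquad \delta\tilde x=\kappa\varepsilon\,\tilde\xi^{M+1}X(\tilde x)+O(\varepsilon\lambda^{M+2}).$$

The first relation implies $\delta(\tilde\xi^{-M-1})=\varepsilon+O(\varepsilon\lambda)$. Now $(\tilde\xi^0)^{-M-1}=s_0+O(s_0^{1-\kappa})$, and $\sum_{i<l}\varepsilon_{i+1}\lambda_i\le Cs_l^{1-\kappa}$. Summing, we obtain $(\tilde\xi^l)^{-M-1}=s_l(1+O(\lambda_l))$, that is,

$$(4.11)\qquad \tilde\xi^l=\lambda_l(1+O(\lambda_l)),\qquad l\le k+1 .$$

This proves the first part of $(H_{k+1})$.

We have $\delta\tau=\kappa\log(1+\varepsilon/s)=\kappa\varepsilon\lambda^{M+1}(1+O(\lambda))$. By (4.11), the second relation in (4.10) becomes

$$(4.12)\qquad \tilde x^+=\Psi_{\delta\tau}(\tilde x)+O(\lambda\,\delta\tau).$$

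Since $\lambda_l=\lambda_0e^{-\tau_l}$ and the increments of $\tau$ are at most $1$,

$$(4.13)\qquad \sum_l\lambda_l(\tau_{l+1}-\tau_l)\le C\lambda_0 .$$

The flow $\Psi$ preserves the ball of radius $\frac14$ and fixes the points outside it. So it does not change $\max(|x|,\frac14)$. By (4.12) and (4.13), $|\tilde x^{k+1}|\le\frac13+C\lambda_0$. This proves the second part of $(H_{k+1})$.

**Step 3. The second derivative of $e$.** By (4.5) and (4.6),

$$(e^+)''=e''+\varepsilon\,\Pi(a^2e)-\delta w''.$$

As $e\in V\cap H^2$, we have $\Pi e''=e''$. Hence

$$(e'',\Pi(a^2e))=(e'',a^2e)=-\|ae'\|^2-2(ae',a'e)\le\|a'e\|^2\le C\|e\|^2 .$$

Both $e$ and $\delta w''$ vanish at $t=0$ and $t=1$, so $(e'',\delta w'')=(e,\delta w'''')$. Expanding the square and using (4.8), we get

$$\|(e^+)''\|^2\le\|e''\|^2+C\varepsilon\lambda^{L-N}\le\|e''\|^2+C\lambda\,\delta\tau .$$

By (4.13), $\|(e^{k+1})''\|^2\le1+C\lambda_0\le4$. This is the fourth part of $(H_{k+1})$.

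**Step 4. The residual.** The bound on $e''$ yields a gradient inequality for $R$. Indeed

$$2R=(q,e)_V\le\|q\|_V\|e'\|,\qquad \|e'\|^2\le\|e\|\,\|e''\|\le C\lambda^{-N}R^{1/2},$$

so that

$$(4.14)\qquad \|\nabla R\|^2\ge\|q\|_V^2\ge C^{-1}\lambda^NR^{3/2}.$$

By (4.1) and (4.7), $u$ and $u^+$ lie in the ball on which $\nabla R$ is $\Lambda$-Lipschitz. As $\varepsilon\Lambda\le\frac14$,

$$R(u^+)\le R-\varepsilon(\nabla R,\nabla R+\nabla E)+\tfrac12\Lambda\varepsilon^2\|\nabla R+\nabla E\|^2\le R-\tfrac\varepsilon4\|\nabla R\|^2+\varepsilon|\nabla E|^2 .$$

Also $\lambda^L-(\lambda^+)^L\le C\varepsilon\lambda^{L+M+1}$. With (4.14) we obtain

$$R(u^+)-(\lambda^+)^L\le R-\lambda^L-C^{-1}\varepsilon\lambda^NR^{3/2}+C\varepsilon\lambda^{2M-2}.$$

If $R\ge\frac12\lambda^L$, the last term is absorbed by the preceding one, because $N+\frac32L<2M-2$. If $R<\frac12\lambda^L$, it is absorbed by $R-\lambda^L$, because $L<2M-2$. In both cases $R(u^+)\le(\lambda^+)^L$. The induction is complete.

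**Step 5. The orbit.** By (3.5), $\Psi_\tau$ is $e^{|\tau|/2}$-Lipschitz for all real $\tau$. For $l\ge k$, (4.12) gives

$$\big|\Psi_{\tau_k-\tau_{l+1}}(\tilde x^{l+1})-\Psi_{\tau_k-\tau_l}(\tilde x^l)\big|\le C\lambda_k\,e^{-(\tau_l-\tau_k)/2}(\tau_{l+1}-\tau_l).$$

The sum of the right sides over $l\ge k$ is at most $C\lambda_k$.

Taking $k=0$, we see that $\Psi_{-\tau_l}(\tilde x^l)$ converges, uniformly in $u^0\in\mathcal O$. Its limit $\Theta(u^0)$ is therefore continuous. For general $k$ we get $|\tilde x^k-\Psi_{\tau_k}(\Theta(u^0))|\le C\lambda_k$.

Finally $\|r^k\|_V\le\|(w^k)'\|+\|(e^k)'\|\le C\lambda_k$, by Lemma 3.2 (ii) and the bound on $\|e'\|$ in Step 4. The other assertions follow from $(H_k)$ and (4.1). □

*Proof of Theorem 2.1.*

Choose $\ell$ such that $K_1=K/\ell$ lies in the open ball of radius $\frac14$. Let $\beta$ be a smooth function supported in that ball and equal to $1$ on a neighbourhood of $K_1$. Set

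$$X_0(x)=\mu\,\ell^{-1}F(\ell x),\qquad X=\beta X_0,$$

with $\mu>0$ so small that (3.5) holds. Let $\rho$, $\varepsilon_0$ and $M$ be associated with $X$ as above. We take for $J$ the criterion $J_{X_0}$. By Lemma 3.1 it defines a polynomial problem. For $z\in K$, the control $I(z)$ has $\xi=0$ and $r=0$, so $J(I(z))=0$; it is admissible by the choice of $\rho$, enlarged beforehand if necessary.

Consider a sequence (4.3) for which $\Theta(u^0)=z/\ell$ with $z\in K$. For $\tau\ge0$ we have

$$\Psi_\tau(z/\ell)=\Phi_{\mu\tau}(z)/\ell\in K_1 .$$

By (4.4), when $s_0$ is large, every $x^k$ lies in an open set where $X=X_0$. So $J_X$ and $J$ coincide near each $u^k$. As $|u^k|\le\rho-1$, the sequence also satisfies (2.3), and it is the one generated by Algorithm 1. Then (4.4) gives (2.5), with $c=\mu\kappa$.

It remains to find the initial controls. By (4.4) with $k=0$,

$$(4.15)\qquad |\Theta(u^0)-x^0|\le C\lambda_0 .$$

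Let $z\in K$, and let $u_x$ be given by (4.2). For large $s_0$, the continuous map $x\mapsto x+z/\ell-\Theta(u_x)$ sends the closed ball of radius $\frac3{10}$ into itself. By Brouwer's theorem it has a fixed point $x$, and then $\Theta(u_x)=z/\ell$. This proves (i).

For (ii), take an open ball $B_1$ whose closure is interior to $K_1$. For large $s_0$, (4.15) shows that $\Theta(u^0)\in K_1$ for every $u^0$ in the nonempty open set $\{u\in\mathcal O\ ;\ x\in B_1\}$. This set does not depend on the steps. □

## V - CLUSTER POINTS OF THE CONTROLS

The times $c\log(s_k/s_0)$ tend to infinity, and their increments tend to zero. So, under (2.5), the weak and the strong cluster points of $\{u^k\}$ are the same. They form the set $I(\Omega(z))$, where $\Omega(z)$ is the $\omega$-limit set of $z$.

*Corollary 5.1.*

Let a ball of $H^1(0,1)$ be given. There are a polynomial problem and $\varepsilon_0>0$ with the following property. For every $u^0$ in the ball and all steps satisfying (2.4), $J(u^k)$ tends to the minimum of $J$, and the cluster points of $\{u^k\}$ form a circle of optimal controls. The controls do not converge, even weakly, and neither do the states. □

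*Proof*

Take $d=2$ and
$$F(z)=(-z_2,z_1)+(1-|z|^2)z,\qquad K=\{\tfrac12\le|z|\le2\}.$$
For each $z\in K$, $\Omega(z)$ is the unit circle. The conclusion therefore holds on the open set of Theorem 2.1 (ii). The states do not converge because $y_1^k=\int_0^tu^k$.

This open set contains a polynomial $\bar u$. For small $\eta>0$ it also contains $\bar u+\eta v$ for all $v$ in the given ball. Take $v$ as a new control, $J/\eta^2$ as the criterion, and a large enough interval as the constraint. The new problem is polynomial, with $\dot y_1=\bar u(y_2)+\eta v$. Its iterates are $(u^k-\bar u)/\eta$. □

*Remark 5.1.*

Since the initial controls do not depend on the steps, Corollary 5.1 covers every line search whose steps satisfy (2.4). On the other hand, restrict the same problem to piecewise constant controls on a fixed mesh. Then $J$ is a polynomial in finitely many variables, and gradient projection with a small constant step converges [2]. Thus every such discretization converges, while the algorithm itself does not. □

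*Remark 5.2.*

Theorem 2.1 applies to the Lorenz system, whose attractor contains a dense forward orbit [17]. So the cluster points of the controls can form a linear copy of the Lorenz attractor. □

For any polynomial problem and small steps, $\|u^{k+1}-u^k\|\to0$ by [5, Theorem 3.2]. Hence the cluster set of

$$\big((u^k,\varphi_1),\dots,(u^k,\varphi_m)\big)\in\mathbb R^m$$

is nonempty, compact and connected. We now show that these are the only general restrictions on its shape.

*Corollary 5.2.*

For each $m$ there are a polynomial problem, a number $\varepsilon_0>0$ and an $m$-dimensional simplex $\Sigma\subset\mathbb R^m$ with the following property. For all steps satisfying (2.4), each nonempty compact connected subset of $\Sigma$ is the above cluster set for some $C^\infty$ initial control. □

*Proof*

We use two classical facts. First, a horseshoe of a return map persists, up to conjugacy, under $C^1$-small perturbations [8, Section 18.2]. Second, for the full shift, every nonempty closed connected set of invariant probability measures is the set of limit points of the empirical measures of some orbit [14].

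Start from a smooth field on $\mathbb R^3$ whose return map to a section has a horseshoe on $m+1$ symbols, and approximate it by a polynomial field $F_0$. Then $F_0$ has a compact invariant set $K_0$ which is a suspension of the full shift, with a continuous return time $T>0$. The fixed points of the shift give $m+1$ disjoint periodic orbits. By Weierstrass's theorem, there is a polynomial map $Z:\mathbb R^3\to\mathbb R^m$ whose averages on these orbits are the vertices of an $m$-dimensional simplex $\Sigma_0$.

Let $\bar Z$ be the integral of $Z$ between two successive returns. The map

$$\sigma\mapsto\int\bar Z\,d\sigma\Big/\int T\,d\sigma$$

is continuous on probability measures. It is a homeomorphism from the convex hull of the $m+1$ Dirac masses at the fixed points onto $\Sigma_0$. By the second fact, each nonempty compact connected subset of $\Sigma_0$ is the cluster set of the time averages of $Z$ along some orbit in $K_0$.

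Now apply Theorem 2.1 (i) to the system

$$\dot z=\eta\,(Z(v)-z),\qquad \dot\eta=-\eta^2,\qquad \dot v=F_0(v).$$

For $K$ take the product of a large closed ball, of $[0,1]$ and of $K_0$. If $z(0)=0$ and $\eta(0)=1$, then $z(\tau)=(1+\tau)^{-1}\int_0^\tau Z(v)$. The result follows, with $\Sigma=\Sigma_0/\ell$. □

## VI - CONCLUSION

Polynomial data, a scalar control entering linearly, inactive constraints and convergence of the criterion to its global minimum do not suffice to make the Sakawa–Shindo iterates converge. Although the criterion decreases, the iterates can follow any bounded orbit of any polynomial differential equation. Łojasiewicz's convergence theorem therefore does not extend to polynomial optimal control problems without a further hypothesis, such as the quadratic control cost used in [3], [13].

Our problems are specially built, and their state dimension is large. The failure of convergence is stable with respect to the steps, and to the initial control in the $H^1$ topology. We do not claim that it is stable under perturbations of the data.

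## ANNEX

We assume (3.5) and take $\theta\in D$. We write a tangent vector in the form

$$\delta\theta=\big(-\xi\sigma,\ \sigma X(x)+\eta\big),\qquad \sigma\in\mathbb R,\quad \eta\in\mathbb R^d .$$

In this annex, $\delta$ denotes the derivative in that direction.

*Lemma 1*

Uniformly on $D$,

$$(1)\qquad \delta\theta\cdot G\,\delta\theta=\frac\gamma\xi\Big(A\sigma^2+\sum_{i=1}^d\frac{2\eta_i^2}{1-\omega_i^2}\Big)+O(\sigma^2+|\eta|^2).\quad\square$$

*Proof*

We may suppose that $\sigma^2+|\eta|^2=1$. Then $|\delta\theta|=O(1)$, $\delta t_\nu=O(\xi)$ and $\delta h_\nu=O(h_\nu)$.

Differentiate (3.7). All the terms which come from $\delta h_\nu$ are $O((1+\zeta_\nu^2)^{-1})$. So are the terms which come from $\delta t_\nu$ with $l\le2d$. Their norm in $L^2$ is thus $O(\xi^{3/2})$. What remains is

$$-\sum_\nu\frac{\delta t_\nu}{h_\nu}\,\chi(t)\,\psi^{(2d+2)}(\zeta_\nu).$$

By (3.6), $|\chi(t)-1|\le C|t-\frac12|\le C\xi(1+|\zeta_\nu|)$. Replacing $\chi$ by $1$ therefore causes an error $O(\xi^{1/2})$ in $L^2$. We have obtained

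$$(2)\qquad \Big\|(W\delta\theta)'+\sum_\nu\frac{\delta t_\nu}{h_\nu}\,\psi^{(2d+2)}(\zeta_\nu)\Big\|\le C\xi^{1/2},$$

and each term of the sum has norm $O(\xi^{-1/2})$.

Let $\nu\ne\nu'$. By (3.6), at each $t$ one of $|\zeta_\nu|$, $|\zeta_{\nu'}|$ is at least $\xi^{-2}/3$. Likewise $|\zeta_\nu|\ge\xi^{-3}/6$ outside $[0,1]$. Since $|\psi^{(2d+2)}(\zeta)|\le C(1+|\zeta|)^{-4}$, the cross products and the tails contribute $O(1)$ to the squared norm of the sum. So (2) gives

$$(3)\qquad \|W\delta\theta\|_V^2=\gamma\sum_\nu\frac{(\delta t_\nu)^2}{h_\nu}+O(1).$$

By (3.2), $1+x_i-X_i(x)=4i\omega_i$, and therefore

$$\delta t_{i,\pm}=\xi\big(-4i(1\pm\omega_i)\sigma\pm\eta_i\big),$$

$$\frac{(\delta t_{i,\pm})^2}{h_{i,\pm}}=\frac1\xi\Big(16i^2(1\pm\omega_i)\sigma^2\mp8i\sigma\eta_i+\frac{\eta_i^2}{1\pm\omega_i}\Big).$$

When we add the two signs, the mixed terms cancel, and we get

$$\frac1\xi\Big(32i^2\sigma^2+\frac{2\eta_i^2}{1-\omega_i^2}\Big).$$

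Summing over $i$ and using (3), we obtain (1). □

*Proof of Lemma 3.3.*

In the coordinates $(\sigma,\eta)$, the differential of $-E$ is $\gamma A\kappa\,\xi^M\sigma$. By (1), the matrix of the quadratic form $G$ is $\gamma/\xi$ times a diagonal matrix plus $O(\xi)$. The diagonal matrix has first entry $A$, and its other entries lie between $2$ and $\frac83$. Hence the coordinates of $-G^{-1}\nabla E$ are

$$\sigma=\kappa\,\xi^{M+1}(1+O(\xi)),\qquad \eta=O(\xi^{M+2}).$$

This is (3.8). □
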